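\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FW}{\mathrm{FWER}}

\title{\textbf{Hochberg's Procedure under Positive Equicorrelation:\\ the Exact Worst Case beyond Normality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider one-sided tests whose statistics are the sum of a common factor and independent noise. Dey (2025) showed that, for light-tailed noise, Bonferroni's familywise error rate (FWER) in this model tends to zero as the number of hypotheses grows, and asked what happens to the procedures of Hochberg and Hommel. We show that for general distributions they do not even keep their level. For every correlation $\rho\in(0,1)$, every level $\alpha\in(0,1)$ and every number $n_0\ge1$ of true nulls, the supremum of Hochberg's FWER over the two distributions and the non-null means is exactly
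\[
1-(1-\alpha)(1-\alpha/n_0)^{n_0-1}.
\]
The upper bound holds whenever the null $p$-values are uniform, and are i.i.d.\ given a real latent variable in which they are stochastically monotone. As $n_0\to\infty$, the worst cases of Hochberg's and Hommel's procedures both tend to $1-(1-\alpha)e^{-\alpha}$, which is $0.0963$ at $\alpha=0.05$. We also find the limiting FWERs under the global null for a normal factor and regularly varying noise. These limits approach the worst case for Pareto noise as the tail index decreases to $2$, and, for Hommel's procedure, for Student noise as $\rho\uparrow1$.
\end{abstract}

\noindent\textbf{\textit{Keywords.}} Familywise error rate, Hochberg's procedure, Hommel's procedure, Monotone latent variable models, Multiple testing under dependence.

\section{Introduction}

The procedures of Hochberg (1988) and Hommel (1988) are the usual ways of improving on Holm's method when test statistics are positively dependent. Their validity rests on the inequality of Simes (1986). The plainest source of positive dependence is an additive term shared by all the statistics, such as a common control or a batch effect. Such a term makes the statistics equicorrelated.

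For equicorrelated normal statistics the classical procedures are very conservative. Das and Bhandari (2021) bounded the limiting Bonferroni familywise error rate (FWER), and Dey and Bhandari (2023) showed that the limit is zero. Dey (2024) obtained zero limits for stepwise procedures, including those of Hochberg and Hommel. Dey (2025) then allowed arbitrary distributions for the common term and the noise. That paper gives tail conditions under which the Bonferroni limit remains zero and proposes Pareto noise as a case with a positive limit. It closes by asking how Hochberg's and Hommel's procedures behave under general distributions.

We determine how far conservativeness can be carried over to these two procedures. Put
\[
B_n(\alpha)=1-(1-\alpha)\Big(1-\frac{\alpha}{n}\Big)^{n-1},
\qquad B_\infty(\alpha)=1-(1-\alpha)e^{-\alpha}.
\]
The sequence $B_n(\alpha)$ increases from $B_1(\alpha)=\alpha$ to $B_\infty(\alpha)<2\alpha$. We prove that the worst-case FWER of Hochberg's procedure with $n_0$ true nulls is exactly $B_{n_0}(\alpha)$, whatever the correlation $\rho\in(0,1)$. Imposing the tail conditions of Dey (2025) does not lower this supremum. For Hommel's procedure we obtain the same worst case up to an error that vanishes as $n_0\to\infty$. With a normal factor and many true nulls, the Pareto family of Dey (2025) comes arbitrarily close to the worst case for both procedures.

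The closest earlier results concern other dependence classes. Both procedures are valid under total positivity (Sarkar and Chang, 1997; Sarkar, 1998) and under the positive regression dependence (PRDS) of Benjamini and Yekutieli (2001). Under arbitrary dependence, Romano and Shaikh (2006) found the sharp bound for Hochberg's procedure, which can reach about $2.13\alpha$. Negative dependence is studied by Hochberg and Rom (1995) and Gou and Tamhane (2018). Finner, Roters and Strassburger (2017) showed that exchangeability alone does not imply the Simes inequality. For the false discovery rate of the Benjamini--Hochberg procedure, Dobriban (2026) and Lei (2026) exhibit failures in Gaussian models, and Li and Zhang (2026) find the worst case under conditional independence. We know of no earlier sharp bound for Hochberg's or Hommel's procedure in a monotone one-factor model.

Section 2 sets up the model. Section 3 proves the exact result for Hochberg's procedure, and Section 4 treats Hommel's procedure. Section 5 computes limits for fixed heavy-tailed distributions. Section 6 gives numerical values, and Section 7 lists what remains open.

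\section{Preliminaries}

\subsection{The Equicorrelated Model}

As in Dey (2025), we observe
\begin{equation}\label{model}
X_i=\mu_i+\sqrt{1-\rho}\,Z_i+\sqrt{\rho}\,U,\qquad 1\le i\le n,
\end{equation}
where $\rho\in(0,1)$, the variables $Z_i\sim F$ and $U\sim G$ are independent, and $F,G$ have densities $f,g$, mean zero and variance one. We test $H_{0i}:\mu_i=0$ against $H_{1i}:\mu_i>0$. Let $F^\star$ be the null cdf of $X_i$ and let $P_i=1-F^\star(X_i)$. The number of true nulls is $n_0\geq1$, and the level is $\alpha\in(0,1)$. The zero limit for Bonferroni's FWER is obtained in Dey (2025) under the following conditions:
\begin{itemize}
\item[(i)] $G(a)<1$ for some $a>0$;
\item[(ii)] $f$ is non-increasing on $\mathbb R^+$, and $f(x)/f(x-b)\to0$ as $x\to\infty$ for each $b>0$.
\end{itemize}

Our upper bounds use only the following property.
\begin{itemize}
\item[(M)] The null $p$-values are uniform on $(0,1)$. There is a uniform variable $V$ on $(0,1)$ such that, given $V=v$, they are i.i.d.\ with cdf $H_v$, and $H_v(t)$ is non-increasing in $v$ for every $t$.
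\end{itemize}
Model \eqref{model} satisfies (M) with $V=1-G(U)$. Nothing is assumed in (M) about the non-null $p$-values. It follows from (M) that
\begin{equation}\label{area}
\int_0^1H_v(t)\,dv=t,\qquad H_v(t)\le t/v .
\end{equation}

\subsection{The Two Procedures}

Let $P_{(1)}\le\dots\le P_{(n)}$ be the ordered $p$-values and put $\alpha_k=\alpha/(n-k+1)$. Hochberg's procedure finds the largest $k$ with $P_{(k)}\le\alpha_k$ and rejects the corresponding $k$ hypotheses. If there is no such $k$, it rejects none.

Hommel's procedure is the closure of the Simes test. It rejects $H_{0i}$ if and only if $hP_i\le\alpha$, where
\[
h=\max\big\{0\le i\le n:\ P_{(n-i+k)}>k\alpha/i\ \text{ for all }1\le k\le i\big\}.
\]
It rejects every hypothesis that Hochberg's procedure rejects (Hommel, 1989). We write $\FW_{Hoch}$ and $\FW_{Hom}$ for the probabilities of at least one false rejection.

If either procedure makes a false rejection, then it also makes a rejection when applied to the $n_0$ null $p$-values alone. For Hommel's procedure this follows from the definition of closed testing. For Hochberg's procedure, suppose that $l\ge1$ of the $k$ rejected hypotheses are true. Then $n_0-l\le n-k$, so $l$ null $p$-values are at most $\alpha/(n_0-l+1)$. Hence it suffices to prove upper bounds under the global null, with $n=n_0$.

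\section{Worst-Case FWER of Hochberg's Procedure}

\subsection{The Upper Bound}

\begin{theorem}\label{upper}
Under \textup{(M)}, for every $\alpha\in(0,1)$ and every configuration with $n_0\ge1$ true nulls,
\[
\FW_{Hoch}\le B_{n_0}(\alpha).
\]
\end{theorem}

The proof separates the first critical value from the others. The two lemmas below show that the intermediate critical values never contribute more than the last one could contribute alone. Throughout, $\xi_1,\dots,\xi_n$ are independent uniform variables on $(0,1)$, and
\[
g_k=\frac{k-1}{(n-1)(n-k+1)},\qquad 2\le k\le n .
\]
Note that $g_n=1$.

\begin{lemma}\label{sum}
Let $n\ge4$. Let $b_k:(0,\infty)\to[0,1]$ be non-increasing with $\int_0^\infty b_k\le g_k$, for $2\le k\le n-1$. Then
\[
\sum_{k=2}^{n-1}\binom nk\int_{2/3}^\infty b_k(t)^k\,dt\le\frac13-\frac1n .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{sum}]
Put $y=b_k(2/3)$. By monotonicity, $\int_{2/3}^\infty b_k^k\le y^{k-1}(g_k-\frac23y)$. Maximizing over $y$ shows that the $k$th term is at most $E_{k,j}$, where $j=n-k+1\ge2$ and
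\[
E_{k,j}=\frac{(3/2)^{k-1}}{k-1}\Big(1-\frac1k\Big)^k
\Big(\frac{k-1}{k+j-2}\Big)^k\prod_{i=1}^k\frac{i+j-1}{ij}.
\]
This quantity decreases in $j$. For $n=4$ the sum is at most
\[
E_{2,3}+E_{3,2}=\frac1{36}+\frac4{81}<\frac1{12}.
\]
For $n\ge5$ it is at most $E_{n-1,2}+E_{2,3}+\sum_{k\ge3}E_{k,3}$. Since $(1-1/k)^k\le e^{-1}$ and $((k-1)/(k+1))^k\le e^{-2}$, we have
\begin{align*}
E_{k,2}&\le\frac{2}{3e^2}\,\frac{k+1}{k-1}\Big(\frac34\Big)^k<0.048 &&(k\ge4),\\
E_{k,3}&\le\frac{(k+1)(k+2)}{3e^3(k-1)2^k}\le\frac{k+7}{3e^3\,2^k}&&(k\ge3).
\end{align*}
The last bounds add up to $11/(12e^3)<0.046$. The total is therefore less than $0.048+0.028+0.046<2/15\le 1/3-1/n$.
\end{proof}

For constants $0\le b_2\le\dots\le b_n\le1$, define
\begin{align*}
r&=\PP\big(\text{for some $k\ge2$, at least $k$ of $\xi_1,\dots,\xi_n$ are }\le b_k\big),\\
r_1&=\PP\big(\text{for some $k\ge2$, at least $k-1$ of $\xi_2,\dots,\xi_n$ are }\le b_k\big),\\
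q&=(nr_1-r)/(n-1).
\end{align*}
When the $b_k$ are functions of $t$, so are $r$, $r_1$ and $q$.

\begin{lemma}\label{key}
Let $n\ge4$. Let $b_2\le\dots\le b_n$ be non-increasing functions from $(0,\infty)$ to $[0,1]$ with $\int_0^\infty b_k\le g_k$. Then $\int_0^\infty r\le1$, and
\begin{equation}\label{keyineq}
t\,q(t)+\int_t^\infty r(s)\,ds\le1\qquad\text{for every }t>0 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{key}]
Write $z=b_n$ and $\kappa=n/(n-1)\le4/3$. Monotonicity gives $b_k(t)\le g_k/t$.

\emph{Step 1: pointwise bounds.} We use the familiar device of leaving out coordinates (Benjamini and Yekutieli, 2001; Sarkar, 2008). Let $L$ be the largest $k\in\{2,\dots,n\}$ such that at least $k-2$ of $\xi_3,\dots,\xi_n$ are $\le b_k$. Put $\pi_k=\PP(L=k)$. Then $\sum_k\pi_k=1$ and $\pi_n=z^{n-2}$.

If $k$ is the largest index that realizes the event defining $r$, exactly $k$ of the $\xi_i$ are $\le b_k$. On $\{\xi_1,\xi_2\le b_k\}$, the largest index equals $k$ if and only if $L=k$. Counting ordered pairs gives the first identity below, and counting single points gives the second:
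\[
r=\sum_{k=2}^n\frac{n(n-1)}{k(k-1)}\,b_k^2\,\pi_k,
\qquad
r_1=\sum_{k=2}^n\frac{n-1}{k-1}\,b_k\,\pi_k .
\]
For $2\le k\le n-1$ we have
\[
\frac{n(n-1)}{k(k-1)}\,b_k\le\frac{n}{k(n-k+1)t}\le\frac{\kappa}{2t}\le\frac{2}{3t},
\qquad \frac{n-1}{k-1}\,b_k\le\frac1{2t}.
\]
Consequently,
\begin{equation}\label{point}
r\le z\quad\text{for }t\ge\tfrac23,
\qquad\qquad r_1\le z^{n-1}+\frac{1-z^{n-2}}{2t}\quad\text{for }t>0 .
\end{equation}
If the event defining $r$ fails, then deleting the smallest $\xi_i$ leaves $n-1$ points for which the event defining $r_1$ fails. A union bound over the deleted index gives $1-r\le n(1-r_1)$, that is, $q\le1$.

Next put $r^\circ=\sum_{k=2}^{n-1}\binom nkb_k^k$. The event defining $r$ is the union of $\{\max_i\xi_i\le z\}$ and an event of probability at most $r^\circ$. Both events are decreasing in the $\xi_i$, so they are positively correlated by Harris's inequality. Thus $r\le z^n+(1-z^n)r^\circ$. Since $1-z^n\le\kappa(1-z^{n-1})$, we obtain
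\begin{equation}\label{harris}
z-r\ge(1-z^{n-1})(z-\kappa r^\circ).
\end{equation}

\emph{Step 2: the integral.} Fix $t\ge2/3$ and put $z_0=z(t)$. At every $s\ge t$,
\[
z-r\ge(1-z_0^{n-1})(z-\kappa r^\circ).
\]
If the last factor is non-negative, this follows from \eqref{harris} and $z\le z_0$. Otherwise it follows from $r\le z$. Now $\int_t^\infty z\le1-tz_0$, and Lemma \ref{sum} gives $\kappa\int_t^\infty r^\circ\le1-\frac23\kappa$. Hence
\begin{align}
\int_t^\infty r&\le z_0^{n-1}(1-tz_0)+(1-z_0^{n-1})\big(1-\tfrac23\kappa\big)\notag\\
&=1-tz_0^n-\tfrac23\kappa(1-z_0^{n-1}).\label{tail}
\end{align}

\emph{Step 3: small $t$.} At $t=2/3$, inequality \eqref{tail} and $\kappa(1-z_0^{n-1})\ge1-z_0^n$ give $\int_{2/3}^\infty r\le1/3$. Since $r\le1$, it follows that $\int_t^\infty r\le1-t$ for $0\le t\le2/3$. This proves $\int_0^\infty r\le1$. As $q\le1$, it also proves \eqref{keyineq} for $t\le2/3$.

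\emph{Step 4: large $t$.} Let $t\ge2/3$. Since $r\ge z^n$, we have $q-z^n\le\kappa(r_1-z^n)$. By \eqref{point} and $tz_0\le1$,
\begin{align*}
t\,(q(t)-z_0^n)
&\le\kappa\Big[z_0^{n-2}(1-z_0)+\tfrac12(1-z_0^{n-2})\Big]\\
&=\frac\kappa2\Big[1-z_0^{n-1}+z_0^{n-2}(1-z_0)\Big]\\
&\le\frac{\kappa^2}{2}(1-z_0^{n-1})\le\tfrac23\kappa(1-z_0^{n-1}).
\end{align*}
The last line uses $(n-1)z_0^{n-2}(1-z_0)\le1-z_0^{n-1}$. Adding \eqref{tail} proves \eqref{keyineq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We may take $n=n_0$, and the case $n=1$ is trivial. Put $a_k(v)=H_v(\alpha_k)$. These functions are non-increasing in $v$, non-decreasing in $k$, and satisfy $\int_0^1a_k=\alpha_k$. Given $V=v$, the probability of no rejection is
\[
S(v)=\PP\big(\xi_{(k)}>a_k(v)\text{ for all }k\big).
\]
We must show that
\begin{equation}\label{goal}
\int_0^1S(v)\,dv\ge(1-\alpha)(1-\alpha/n)^{n-1}.
\end{equation}
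Replacing $a_k$ by $(1-\varepsilon)a_k$ and $\alpha$ by $(1-\varepsilon)\alpha$, and letting $\varepsilon\downarrow0$ at the end, we may assume that the $a_k$ are bounded away from one. Write $x=a_1$.

\emph{The case $n=2$.} Here
\[
S=(1-x)^2-(a_2-x)^2\ge(1-a_2)(1-x).
\]
Both factors are non-decreasing in $v$, so Chebyshev's integral inequality gives \eqref{goal}.

\emph{The case $n=3$.} Put $d=a_2-x$ and $\zeta=a_3-x$, so that $0\le d\le\zeta\le1-x$. Then
\begin{align*}
S&=(1-x)^3-\zeta^3-3d^2(1-a_3)\\
&=(1-a_3)\big[(1-x)^2+(1-x)\zeta+\zeta^2-3d^2\big]\\
&\ge(1-a_3)(1-x)^2+(1-a_3)(1-x)\,w,
\end{align*}
where $w=\zeta-2d^2/(1-x)$. By Chebyshev's inequality, the first term integrates to at least the right side of \eqref{goal}. The weight $(1-a_3)(1-x)$ is non-negative and non-decreasing. So it suffices to show that $\int_v^1w\ge0$ for every $v\in(0,1)$.

If $a_2(v)\le1/2$, then $2d\le1-x$ on $[v,1)$, and $w\ge\zeta-d\ge0$ there. If $a_2(v)>1/2$, then on $(0,v]$ we have $\zeta\le1-x\le2a_2-x=x+2d$. Both $\zeta$ and $x+2d$ have integral $2\alpha/3$ over $(0,1)$. Therefore
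\[
\int_v^1w\ge\int_v^1(\zeta-2d)\ge\int_v^1x\ge0 .
\]

\emph{The case $n\ge4$.} Put $\gamma=\alpha-\alpha/n$ and
\[
\bar x(v)=\frac1v\int_0^vx,\qquad
m(v)=(1-\bar x(v))^{n-1},\qquad
t(v)=\frac1\gamma\int_0^v(1-x).
\]
Then $\bar x\ge x$, and $m$ is non-decreasing and absolutely continuous. The map $t$ is an increasing bi-Lipschitz map of $[0,1]$ onto $[0,T]$, where $T=(1-\alpha/n)/\gamma$.

The increments $a_k-x$ need not be monotone, so we first replace them by monotone functions. For $2\le k\le n$, define $A_k$ on $[0,T]$ by
\[
A_k(t(v))=\frac1\gamma\int_0^v(a_k-x).
\]
Then $A_k(0)=0$, $A_k(T)=(\alpha_k-\alpha_1)/\gamma=g_k$, and $0\le A_k'\le A_{k+1}'\le1$ almost everywhere. Let $b_k$ be the left derivative of the least concave majorant of $A_k$, and set $b_k=0$ beyond $T$. Thus $b_k$ is non-increasing with integral $g_k$. The min--max formula of isotonic regression (Robertson, Wright and Dykstra, 1988) states that
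\[
b_k(t)=\inf_{0\le s<t}\ \sup_{t\le s'\le T}\frac{A_k(s')-A_k(s)}{s'-s},\qquad 0<t\le T .
\]
It shows that $0\le b_2\le\dots\le b_n\le1$, so Lemma \ref{key} applies. Moreover, for $v'<v$, monotonicity of $a_k$ and $x$ gives
\[
\frac{A_k(t(v))-A_k(t(v'))}{t(v)-t(v')}
=1-\frac{\int_{v'}^v(1-a_k)}{\int_{v'}^v(1-x)}
\ge1-\frac{1-a_k(v)}{1-\bar x(v)} .
\]
Taking $s'=t(v)$ in the min--max formula, we conclude that
\begin{equation}\label{dom}
a_k(v)\le\bar x(v)+(1-\bar x(v))\,b_k(t(v)).
\end{equation}

Fix $v$ and consider two disjoint events. On the first, every $\xi_i$ exceeds $\bar x$. On the second, exactly one $\xi_i$ lies in $(x,\bar x]$ and the others exceed $\bar x$. On either event, rescale the points above $\bar x$ to $(0,1)$. By \eqref{dom},
\[
S\ge(1-\bar x)^n(1-r)+n(\bar x-x)(1-\bar x)^{n-1}(1-r_1),
\]
where $r$ and $r_1$ are evaluated at $t(v)$. From $\bar x'=-(\bar x-x)/v$ and $\gamma t=v(1-\bar x)$ we get, almost everywhere,
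\[
(\bar x-x)(1-\bar x)^{n-1}=\frac{\gamma\,t\,m'}{n-1},\qquad
(1-\bar x)^n=\gamma\,m\,t'-\frac{\gamma\,t\,m'}{n-1}.
\]
Substituting these identities yields
\[
S\ge\gamma\big[(mt)'-m\,r\,t'-t\,q\,m'\big].
\]
Write $m(v)=m(0+)+\int_0^vm'$. By Fubini's theorem and Lemma \ref{key},
\begin{align*}
\int_0^1\big(m\,r\,t'+t\,q\,m'\big)\,dv
&=m(0+)\int_0^Tr+\int_0^1\Big[t(v)\,q(t(v))+\int_{t(v)}^Tr\Big]m'(v)\,dv\\
&\le m(1).
\end{align*}
Hence $\int_0^1S\ge\gamma(T-1)m(1)=(1-\alpha)(1-\alpha/n)^{n-1}$, which is \eqref{goal}.
\end{proof}

\subsection{Sharpness in the Equicorrelated Model}

\begin{theorem}\label{exact}
Fix $\rho\in(0,1)$, $\alpha\in(0,1)$ and $1\le n_0\le n$. In model \eqref{model} with $n_0$ true nulls,
\[
\sup_{F,\,G,\,\mu}\FW_{Hoch}=B_{n_0}(\alpha).
\]
The supremum is the same if $F$ and $G$ are required to satisfy \textup{(i)} and \textup{(ii)}.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{exact}]
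Theorem \ref{upper} gives the upper bound. If all non-null $p$-values are below $\alpha/n$, then any rejection by the procedure applied to the nulls alone is also made by the full procedure. Letting the non-null means tend to infinity, we may therefore take $n=n_0$.

Let $N$ denote a standard normal variable and let $\theta>0$ be small. Define independent noise and factor variables by the mixtures
\[
\widetilde Z_i\sim\begin{cases}\theta N&\text{with probability }1-\alpha/n,\\ |N|/\theta&\text{with probability }\alpha/n,\end{cases}
\qquad
\widetilde U\sim\begin{cases}N&\text{with probability }1-\theta,\\ \Lambda N&\text{with probability }\theta.\end{cases}
\]
The variance of $\widetilde Z_i$ diverges as $\theta\downarrow0$. For small $\theta$ we can thus choose $\Lambda$ so that $\operatorname{Var}\widetilde U/\operatorname{Var}\widetilde Z_i=\rho/(1-\rho)$. Let $Z_i$ and $U$ be the standardized versions of these variables. Then $X_i$ is an increasing affine function of $\widetilde Z_i+\widetilde U$. Condition (i) is clear. Condition (ii) holds because $\widetilde Z_i$ has positive mean, a density that decreases on $\mathbb R^+$, and a normal right tail.

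As $\theta\downarrow0$, the survival function of $\widetilde Z_i+\widetilde U$ at a fixed point $y$ tends to $\alpha/n+(1-\alpha/n)(1-\Phi(y))$. At the point $y/\theta$, with $y>0$, it tends to $2(\alpha/n)(1-\Phi(y))$. Hence the $p$-values converge jointly in distribution to
\begin{equation}\label{extremal}
P_i=\begin{cases}(\alpha/n)\,W_i&\text{if }I_i=1,\\ \alpha/n+(1-\alpha/n)V&\text{if }I_i=0,\end{cases}
\end{equation}
where $V$ and the $W_i$ are uniform, the $I_i$ are Bernoulli$(\alpha/n)$, and all are independent.

Hochberg's procedure rejects on the open set $\{\min_iP_i<\alpha/n\}\cup\{\max_iP_i<\alpha\}$. Under \eqref{extremal}, the complement of this set has probability
\[
(1-\alpha/n)^n\cdot\frac{1-\alpha}{1-\alpha/n}=1-B_n(\alpha).
\]
The portmanteau theorem gives $\liminf_{\theta\downarrow0}\FW_{Hoch}\ge B_n(\alpha)$.
\end{proof}

\begin{remark}
In \eqref{extremal} there are two independent ways to make an error. Rare large noise values spend almost the whole level at the first critical value. The common factor spends it again at the last. This cannot happen when $f$ is log-concave. The conditional densities are then totally positive, and both procedures are valid for every $G$ (Sarkar and Chang, 1997).
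\end{remark}

\begin{remark}
Benjamini and Yekutieli (2001, Section 3.1) count monotone latent variable models with a one-dimensional latent variable among the PRDS distributions. Model \eqref{model} is of this kind, and PRDS implies $\FW_{Hoch}\le\alpha$. Since $B_{n_0}(\alpha)>\alpha$ for $n_0\ge2$, that statement needs a further hypothesis, such as total positivity.
\end{remark}

\section{Worst-Case FWER of Hommel's Procedure}

Let $\widehat H_n$ be the empirical cdf of the $p$-values. The Simes test rejects the set of the $i$ largest $p$-values if and only if $i-n(1-\widehat H_n(t))\ge it/\alpha$ for some $t\in(0,\alpha]$. This condition is monotone in $i$. Hence, for $1\le i\le n$,
\begin{equation}\label{hchar}
h\ge i\iff 1-\widehat H_n(t)>\frac in\Big(1-\frac t\alpha\Big)\quad\text{for all }t\in(0,\alpha].
\end{equation}

\begin{theorem}\label{hommel}
Fix $\alpha\in(0,1)$. There is a constant $C_\alpha$ such that, under \textup{(M)} with $n_0\ge2$ true nulls,
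\[
\FW_{Hom}\le B_\infty(\alpha)+C_\alpha\sqrt{(\log n_0)/n_0}.
\]
In model \eqref{model}, for each $\rho\in(0,1)$, the supremum of $\FW_{Hom}$ over $F,G,\mu$ is at least $B_{n_0}(\alpha)$. It therefore tends to $B_\infty(\alpha)$ as $n_0\to\infty$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{hommel}]
The lower bound follows from Theorem \ref{exact}, since $\FW_{Hom}\ge\FW_{Hoch}$. For the upper bound take $n=n_0$, which we may assume to be large. Put
\[
\varepsilon=\sqrt{(\log n)/n},\qquad i=\lfloor(1-\varepsilon)n\rfloor,\qquad v_0=\alpha/(1-\varepsilon).
\]
Condition on $V=v\ge v_0$. If $h<i$, then \eqref{hchar} and \eqref{area} give a point $t$ with
\[
\widehat H_n(t)\ge\varepsilon+(1-\varepsilon)t/\alpha\ge\varepsilon+H_v(t).
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990), this has probability at most $2e^{-2n\varepsilon^2}=2n^{-2}$. If $h\ge i$, a rejection requires $P_{(1)}\le\alpha/i$. The average of $H_v(\alpha/i)$ over $v\in(v_0,1)$ is at most $\alpha/i$, by monotonicity. Jensen's inequality now gives
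\[
1-\FW_{Hom}\ge\int_{v_0}^1\big(1-H_v(\alpha/i)\big)^n\,dv-\frac2{n^2}
\ge(1-v_0)\Big(1-\frac\alpha i\Big)^n-\frac2{n^2}.
\]
The right side equals $(1-\alpha)e^{-\alpha}+O(\varepsilon)$.
\end{proof}

\section{Limiting FWER under Heavy-Tailed Noise}

The distributions in Theorem \ref{exact} depend on $n_0$. We now fix $F$ and $G$, let $n\to\infty$ under the global null, and find that familiar distributions approach the worst case. We condition on the factor, as in Finner, Dickhaus and Roters (2007).

Let $G$ be standard normal. Write $c_t=(F^\star)^{-1}(1-t)$, and let $z_-\ge-\infty$ be the left endpoint of the support of $F$. Given $U=u$, the null $p$-values have cdf
\[
K_u(t)=1-F\Big(\frac{c_t-\sqrt\rho\,u}{\sqrt{1-\rho}}\Big).
\]
Define
\[
\omega=\PP\big(\sqrt{1-\rho}\,z_-+\sqrt\rho\,U>c_\alpha\big),
\qquad
\eta(u)=\inf_{0\le t<\alpha}\frac{1-K_u(t)}{1-t/\alpha}\in[0,1].
\]
The quantity $\eta$ is the limit of $h/n$ that appears, for i.i.d.\ $p$-values, in Goeman et al.\ (2019).

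\begin{theorem}\label{limits}
In model \eqref{model}, let $G$ be standard normal and let $1-F$ be regularly varying at $+\infty$. Under the global null, as $n\to\infty$, Bonferroni's FWER tends to $1-e^{-\alpha}$, and
\[
\FW_{Hoch}\to1-(1-\omega)e^{-\alpha},\qquad
\FW_{Hom}\to1-\EE\,e^{-\alpha/\eta(U)},
\]
where $e^{-\alpha/0}=0$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{limits}]
Put $\sigma=\sqrt{1-\rho}$ and $\bar F=1-F$. For $\varepsilon\in(0,1)$ and $y>0$,
\[
\bar F\Big(\frac{(1+\varepsilon)y}{\sigma}\Big)\PP(\sqrt\rho\,U>-\varepsilon y)
\le1-F^\star(y)\le
\bar F\Big(\frac{(1-\varepsilon)y}{\sigma}\Big)+\PP(\sqrt\rho\,U>\varepsilon y).
\]
Regular variation gives $1-F^\star(y)\sim\bar F(y/\sigma)$, and then $K_u(t)/t\to1$ as $t\downarrow0$ for every $u$. So, given $U=u$, the variable $nP_{(1)}$ converges to a standard exponential. Also, the number of $p$-values below $C/n$ is tight for each $C$. This proves the Bonferroni limit. By dominated convergence, it remains to find the other two conditional limits for almost every $u$.

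Suppose that $\sigma z_-+\sqrt\rho\,u>c_\alpha$. Then $K_u(t)=1$ for some $t<\alpha$, so $\eta(u)=0$ and both procedures reject every hypothesis.

Suppose instead that $\sigma z_-+\sqrt\rho\,u<c_\alpha$, so that $K_u(\alpha)<1$. With probability tending to one, at least $\lambda n$ of the $p$-values exceed $\alpha$, where $\lambda=(1-K_u(\alpha))/2$. On this event, $P_{(k)}\le\alpha_k$ forces $n-k\ge\lambda n$ and hence $P_{(k)}\le\alpha/(\lambda n)$. By tightness, every such $k$ is at most $\sqrt n$ with probability tending to one. A rejection by Hochberg's procedure then requires $P_{(1)}\le\alpha/(n-\sqrt n)$, while $P_{(1)}\le\alpha/n$ is sufficient. The conditional limit is therefore $1-e^{-\alpha}$.

For Hommel's procedure, take $\lambda'<\eta(u)$. The continuous function $1-K_u(t)-\lambda'(1-t/\alpha)$ is strictly positive on $[0,\alpha]$. If instead $\lambda'>\eta(u)$, it is negative at some $t\in(0,\alpha)$. The Glivenko--Cantelli theorem and \eqref{hchar} thus give $h/n\to\eta(u)$. A rejection occurs exactly when $hP_{(1)}\le\alpha$, so the conditional limit is $1-e^{-\alpha/\eta(u)}$.
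\end{proof}

The Bonferroni limit is the one for independent tests, in line with the robustness phenomenon described by Clarke and Hall (2009). The other two procedures can collect a further error from the bulk of the $p$-values.

\begin{corollary}\label{examples}
Let $G$ be standard normal, fix $\alpha\in(0,1)$, and assume the global null.
\begin{itemize}
\item[(a)] Let $F$ be the standardized Pareto distribution with tail index $2+\delta$. For each $\rho\in(0,1)$,
\[
\lim_{\delta\downarrow0}\lim_{n\to\infty}\FW_{Hoch}
=\lim_{\delta\downarrow0}\lim_{n\to\infty}\FW_{Hom}=B_\infty(\alpha).
\]
\item[(b)] Let $1-F$ be regularly varying, for example a standardized Student distribution with more than two degrees of freedom. Then
\[
\lim_{\rho\uparrow1}\lim_{n\to\infty}\FW_{Hom}=B_\infty(\alpha).
\]
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{examples}]
Theorem \ref{hommel} shows that all the inner limits are at most $B_\infty(\alpha)$.

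(a) Here $z_-=-\sqrt{\delta/(2+\delta)}\to0$, and $Z_i\to0$ in probability as $\delta\downarrow0$. Thus $c_\alpha\to\sqrt\rho\,\Phi^{-1}(1-\alpha)$ and $\omega\to\alpha$. Apply Theorem \ref{limits} and $\FW_{Hom}\ge\FW_{Hoch}$.

(b) For $u>\Phi^{-1}(1-\alpha)$, choose $t<\alpha$ with $u>\Phi^{-1}(1-t)$. As $\rho\uparrow1$, we have $c_t\to\Phi^{-1}(1-t)$, so $K_u(t)\to1$ and $\eta(u)\to0$. For all other $u$ we have $\eta(u)\le1$. Hence $\limsup_{\rho\uparrow1}\EE\,e^{-\alpha/\eta(U)}\le(1-\alpha)e^{-\alpha}$.
\end{proof}

\begin{remark}
The bound $\FW_{Hoch}\ge\omega$ holds under the global null for every $n$, with no condition on the right tail. Standardized half-normal noise with a normal factor satisfies (i) and (ii) and has $\omega>0$. So the conditions that give a zero limit for Bonferroni's procedure do not give one for Hochberg's or Hommel's, even when $F$ and $G$ are fixed.
\end{remark}

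\section{Numerical Values and Discussion}

Table \ref{tab} compares Theorem \ref{exact} with the sharp bound under arbitrary dependence (Romano and Shaikh, 2006), which is
\[
\alpha\Big[1+\sum_{k=2}^{n_0}\frac{n_0}{k(n_0-k+1)(n_0-k+2)}\Big].
\]
The entries are evaluations of the two formulas.

\begin{table}[h]
\centering
\caption{Worst-case FWER of Hochberg's procedure at $\alpha=0.05$}\label{tab}
\begin{tabular}{lccccc}
\toprule
Number of true nulls & 2 & 3 & 5 & 10 & $n_0\to\infty$\\
\midrule
Model \eqref{model}, any $\rho\in(0,1)$ & 0.0738 & 0.0814 & 0.0874 & 0.0919 & 0.0963\\
Arbitrary dependence & 0.0750 & 0.0875 & 0.0986 & 0.1055 & 0.1000\\
\bottomrule
\end{tabular}
\end{table}

A positive common factor thus allows most of the inflation that arbitrary dependence allows. Theorem \ref{exact} also gives the exact correction. Hochberg's procedure run at level $\alpha'$ controls the FWER at $\alpha$ throughout model \eqref{model} if and only if $B_n(\alpha')\le\alpha$. For $\alpha=0.05$, the largest level that works for all $n$ is about $0.02548$. In particular, halving the level always suffices under (M), although it does not under arbitrary dependence.

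\section{Concluding Remarks}

In the general equicorrelated model, the zero limits of Dey (2025) do not extend to Hochberg's and Hommel's procedures. The best distribution-free guarantee for Hochberg's procedure is $B_{n_0}(\alpha)$, which is nearly twice the nominal level when $\alpha$ is small and $n_0$ is large. The same is true of Hommel's procedure as $n_0\to\infty$.

Two questions remain. We have not determined the worst case of Hommel's procedure for fixed $n_0\ge3$, and we do not know whether it equals $B_{n_0}(\alpha)$. Our upper bounds also use that the null $p$-values share one conditional distribution. It would be useful to know whether unequal factor loadings can increase the worst case.

\begin{thebibliography}{99}
\small
\bibitem{BY} Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.
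\bibitem{CH} Clarke, S. and Hall, P. (2009). Robustness of multiple testing procedures against dependence. \emph{Ann. Statist.} 37, 332--358.
\bibitem{DaB} Das, N. and Bhandari, S. K. (2021). Bound on FWER for correlated normal. \emph{Statist. Probab. Lett.} 168, 108943.
\bibitem{D24} Dey, M. (2024). On limiting behaviors of stepwise multiple testing procedures. \emph{Statist. Papers} 65, 5691--5717.
\bibitem{D25} Dey, M. (2025). Asymptotics in multiple hypotheses testing under dependence: beyond normality. \emph{Statist. Papers} 66. arXiv:2411.12119.
\bibitem{DeB} Dey, M. and Bhandari, S. K. (2023). FWER goes to zero for correlated normal. \emph{Statist. Probab. Lett.} 193, 109700.
\bibitem{Dob} Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.
\bibitem{FDR} Finner, H., Dickhaus, T. and Roters, M. (2007). Dependency and false discovery rate: asymptotics. \emph{Ann. Statist.} 35, 1432--1455.
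\bibitem{FRS} Finner, H., Roters, M. and Strassburger, K. (2017). On the Simes test under dependence. \emph{Statist. Papers} 58, 775--789.
\bibitem{GMKS} Goeman, J. J., Meijer, R. J., Krebs, T. J. P. and Solari, A. (2019). Simultaneous control of all false discovery proportions in large-scale multiple hypothesis testing. \emph{Biometrika} 106, 841--856.
\bibitem{GT} Gou, J. and Tamhane, A. C. (2018). Hochberg procedure under negative dependence. \emph{Statist. Sinica} 28, 339--362.
\bibitem{Hoc} Hochberg, Y. (1988). A sharper Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 75, 800--802.
\bibitem{HR} Hochberg, Y. and Rom, D. (1995). Extensions of multiple testing procedures based on Simes' test. \emph{J. Statist. Plann. Inference} 48, 141--152.
\bibitem{H88} Hommel, G. (1988). A stagewise rejective multiple test procedure based on a modified Bonferroni test. \emph{Biometrika} 75, 383--386.
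\bibitem{H89} Hommel, G. (1989). A comparison of two modified Bonferroni procedures. \emph{Biometrika} 76, 624--625.
\bibitem{Lei} Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.
\bibitem{LZ} Li, Z. and Zhang, Z. (2026). Sharp false discovery rate bounds for the Benjamini--Hochberg procedure under conditional independence. arXiv:2612.48850.
\bibitem{Mas} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\bibitem{RWD} Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. Wiley.
\bibitem{RS} Romano, J. P. and Shaikh, A. M. (2006). Stepup procedures for control of generalizations of the familywise error rate. \emph{Ann. Statist.} 34, 1850--1873.
\bibitem{S98} Sarkar, S. K. (1998). Some probability inequalities for ordered MTP$_2$ random variables: a proof of the Simes conjecture. \emph{Ann. Statist.} 26, 494--504.
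\bibitem{S08} Sarkar, S. K. (2008). Generalizing Simes' test and Hochberg's stepup procedure. \emph{Ann. Statist.} 36, 337--363.
\bibitem{SC} Sarkar, S. K. and Chang, C.-K. (1997). The Simes method for multiple hypothesis testing with positively dependent test statistics. \emph{J. Amer. Statist. Assoc.} 92, 1601--1608.
\bibitem{Sim} Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 73, 751--754.
\end{thebibliography}

\end{document}
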